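# Global convergence of a safeguarded SQP-method for box-constrained control of the instationary Navier–Stokes system under an energy-convexity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential quadratic programming (SQP) for box-constrained control of the instationary Navier–Stokes equations is known to converge quadratically when started near a solution. We remove the restriction on the starting point for a safeguarded version of the method, in which the state and a shifted adjoint state are confined to fixed convex sets. We assume that these sets contain a stationary point in their interior, and that the Lagrangian becomes uniformly convex on them when a weighted energy identity is added. For regular data in two and three dimensions, the iterates then converge from every starting point to the unique global minimizer among strong solutions, at a linear rate that depends on one condition number only. After logarithmically many steps the safeguards are inactive and the convergence is quadratic. Suitable sets exist for convex costs with small residual. They also exist whenever the horizon is shorter than an explicit critical time, determined by the cost and by bounds on the rates of strain of state and adjoint state. This time does not involve the viscosity and is sharp among criteria of its kind.

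**Key words.** Box constraints, energy identity, global convergence, Navier–Stokes, optimal control, sequential quadratic programming.

**AMS subject classifications.** 49M15, 49M37, 76D55, 90C55.

## 1. Introduction

This paper is concerned with the behavior of SQP far from a solution of the problem

$$
\begin{aligned}
&\text{minimize } J(y,u)=J_1(y)+\frac\alpha2\int_Q|u|^2\quad\text{subject to}\\
&y_t+(y\cdot\nabla)y-\nu\Delta y+\nabla\mathsf p=u+f,\quad \operatorname{div}y=0\quad\text{in }Q=(0,T)\times\Omega,\\
&y(0)=y_0,\qquad u\in U_{\rm ad}=\{u\in L^2(Q):u_a\le u\le u_b\},
\end{aligned}\tag{1.1}
$$

with no-slip or periodic boundary conditions.

Hintermüller and Hinze [11, Theorem 6.3] proved in two dimensions that SQP converges quadratically from a ball of unspecified radius around a stationary point $(y^*,u^*,p^*)$. They assume that $J_1''(y^*)$ is positive semidefinite and that the residual $J_1'(y^*)$ is sufficiently small. Wachsmuth [18] replaced smallness by a second order condition involving strongly active sets. Casas and Mateos [3] treated an iteration on the control alone, under a no-gap second order condition and strict complementarity. All these results are local. Line search globalizations such as [10] aim at stationary points. These need not be globally optimal, even if the optimal residual is zero (Proposition 7.2).

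We prove a global theorem. Because convection conserves energy, the linear substitution $p=\lambda+\mu(t)y$ for the adjoint state creates no cubic term in the Lagrangian, and a suitable weight $\mu$ can make the Lagrangian convex. We keep the exact Hessian of [11] and add the constraints $y\in K$, $\lambda\in P$ to the subproblem. Here $K$ is an arbitrarily large ball, and $P$ is a set on which convexity holds. The results are as follows.

- If $K$ and $P$ enclose a stationary point, it is the unique global minimizer, and the method converges to it from every starting point. The linear rate depends only on a condition number $\chi$. After a logarithmic number of steps the method coincides with that of [11] and converges quadratically (Theorem 5.1).
- Let $S$ and $\sigma$ bound the rates of strain of $y^*$ and $p^*$, and let $\gamma$ bound the curvature of the running cost from below. Suitable $\mu$, $K$, $P$ exist if

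$$
T<T_*:=\int_0^\infty\frac{ds}{s^2/\alpha+2Ss+(2\sigma-\gamma)_+},\tag{1.2}
$$

  and for given bounds $\chi$ is independent of $\nu$ (Theorem 6.2). For $T>T_*$ the same bounds do not even imply local optimality (Proposition 7.1).
- For convex costs, the small residual assumption of [11] suffices. For convex quadratic costs, all steps can then be full steps (Corollary 6.3).

Our hypothesis is stronger than the second order conditions of [3, 18], which cannot distinguish local from global minimizers. We need more regular data than [11], and we treat a concrete class of costs that contains both model functionals of that paper. While a safeguard is active, the subproblem is convex but is not a box-constrained QP. We count outer iterations only.

Several ingredients have precedents. Ahmad Ali, Deckelnick and Hinze [1] certify global optimality for semilinear elliptic problems by a bound on the adjoint state. Convexity under a bound on the strain of a multiplier underlies Brenier's dual formulation of the Euler equations [2], and Vorotnikov [17] introduced time-dependent weights into that duality scheme. Our shift can also be read as a quadratic Krotov function [13]. Bounding the multiplier is the dual form of Fletcher's S$\ell_1$QP approach [5]. Our estimate for damped steps adapts an argument for Newton's method with stable Hessians [12]. The contribution here is the resulting global theory for the exact-Hessian iteration in function space, including the passage to the quadratic regime and the sharp criterion (1.2).

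Section 2 collects the linear theory. Section 3 introduces the shifted Lagrangian, and section 4 the algorithm. Convergence is proved in section 5. Section 6 verifies the hypothesis, and section 7 gives two examples.

## 2. Preliminaries

Let $\Omega$ be a smooth bounded domain or the flat torus with period $2\pi$, of dimension two or three. Let $\alpha>0$ and $0<\nu\le1$; larger viscosities are covered by rescaling. The spatial variable is $\xi$.

We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $L^2(Q)$, with a subscript $\Omega$ for $L^2(\Omega)$, and $|\cdot|_s$ for the norm of $L^s(Q)$. Matrices carry the spectral norm. The rate of strain is $Dv=\frac12(\nabla v+\nabla v^\top)$.

Let $V$ be the space of solenoidal $H^1$-fields satisfying the boundary condition, $\mathbb P$ the Helmholtz projection, and $A=-\mathbb P\Delta$. For $s\in\{2,6\}$ put

$$
W=\{v\in L^2(V):v_t\in L^2(V^*)\},\qquad X_s=\{v\in L^s(W^{2,s}\cap V):v_t\in L^s(Q)\},\qquad X=X_6 .
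$$

Let $X_s^0$ be the subspace with $v(0)=0$, and $\Gamma_s=\{v(0):v\in X_s\}$ with the quotient norm. Elements of $X$ have Hölder continuous spatial gradients [14, Lemma II.3.3]. By Sobolev embedding and interpolation, there is $\vartheta\in(0,1)$ such that

$$
X_2\hookrightarrow L^\infty(L^6),\qquad |v|_{C^1}:=|v|_\infty+|\nabla v|_\infty\le c\,|v|_X^{1-\vartheta}|v|^\vartheta .\tag{2.1}
$$

**Assumption 2.1.** The state cost is

$$
J_1(y)=\int_QF(t,\xi,y)+\frac{\gamma_1}2|\nabla y|^2+\frac{\gamma_2}2|y(T)-z_T|_\Omega^2,\qquad\gamma_1,\gamma_2\ge0 .
$$

The integrand is measurable in $(t,\xi)$ and $C^2$ in $y$, with $F(\cdot,0)\in L^1(Q)$ and $F_y(\cdot,0)\in L^6(Q)$. Its Hessian $F_{yy}$ is bounded by $L_F$ and is Lipschitz in $y$ with constant $L_F$. Further, $y_0,z_T\in\Gamma_6$, $f\in L^6(Q)$, and $U_{\rm ad}\cap L^6(Q)\ne\emptyset$. The measurable bounds $u_a\le u_b$ may be infinite.

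This assumption holds throughout. Since $|\nabla y|=|\operatorname{curl}y|$, it covers tracking and vorticity functionals. We pose (1.1) over $y\in X_2$, which in two dimensions includes every weak solution.

Set $B(v,w)=\mathbb P(v\cdot\nabla)w$ and, for $x=(y,u)$,

$$
e(x)=y_t+\nu Ay+B(y,y)-\mathbb P(u+f),\qquad \mathcal A(y)v=v_t+\nu Av+B(y,v)+B(v,y).
$$

Let $\Lambda=\{g\in L^2(V):Dg\in L^\infty(Q)\}$, with norm $|g|_\Lambda=|g|+|Dg|_\infty$, and define

$$
b_g(v,w)=-\int_Qv\cdot(Dg)w .
$$

For $g\in\Lambda$, $v,w\in X_2$ and bounded $\mu=\mu(t)$, integration by parts gives

$$
(g,B(v,w)+B(w,v))=2b_g(v,w),\qquad(\mu v,B(w,v))=0 .\tag{2.2}
$$

Finally, put $G(y)=\exp\int_0^T|Dy(t)|_{L^\infty(\Omega)}\,dt$.

**Proposition 2.2.** *Let $y\in X$, $s\in\{2,6\}$, $h\in L^s(Q)$ and $h_0\in\Gamma_s$.*

*(a) There is a unique $v\in X_s$ with $\mathcal A(y)v=\mathbb Ph$ and $v(0)=h_0$.*

*(b) There is a unique $g\in\mathbb PL^2(Q)$ with $(g,\mathcal A(y)\varphi)=(h,\varphi)+(h_0,\varphi(T))_\Omega$ for all $\varphi\in X_2^0$, and $g\in X_s$.*

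*If $N\ge\max\{2,1/\nu,|y|_X,G(y)\}$, both solution operators have norm at most $N^k$, where $k=k(\Omega,T)$.*

*Proof.* For $y=0$, part (a) is maximal regularity of the Stokes system [7, 15], or of the heat equation on the torus. After subtracting an extension of $h_0$, a rescaling of time shows that its constant is polynomial in $1/\nu$.

For general $y$, the energy identity gives $\sup_t|v(t)|_\Omega\le G(y)(|h_0|_\Omega+\sqrt T|h|)$. The convective terms are bounded in $L^s(Q)$ by $c|y|_X|v|_{L^s(W^{1,s})}$. The Gagliardo–Nirenberg inequality gives

$$
|v|_{L^s(W^{1,s})}\le\varepsilon|v|_{X_s}+c\,\varepsilon^{-k}\sup_t|v(t)|_\Omega\qquad(0<\varepsilon\le1).
$$

Absorbing the first term yields the asserted bound. It holds uniformly along the segment from $0$ to $y$, so the method of continuity gives existence.

The same argument applies to

$$
-g_t+\nu Ag-2\mathbb P(Dg)y=\mathbb Ph,\qquad g(T)=h_0,
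$$

because $-2((Dg)y,g)_\Omega=((Dy)g,g)_\Omega$. Its solution satisfies the identity in (b). Uniqueness follows from the surjectivity in (a). ∎

## 3. First order optimality and the shifted Lagrangian

Let $\Pi$ be the pointwise projection onto $[u_a,u_b]$. The first order system of (1.1) is

$$
\begin{aligned}
&e(x^*)=0,\qquad y^*(0)=y_0,\qquad u^*=\Pi(p^*/\alpha),\\
&(p^*,\mathcal A(y^*)\varphi)=-J_1'(y^*)\varphi\quad\text{for all }\varphi\in X_2^0 .
\end{aligned}\tag{OS}
$$

A *stationary point* is a solution $d^*=(y^*,u^*,p^*)\in X\times U_{\rm ad}\times X$ of (OS).

Every solution with $y^*,p^*\in X_2$ has this regularity. Indeed, (2.1) gives $u^*\in L^6(Q)$ and $|B(y^*,v)|_6\le c|\nabla v|_{L^6(L^\infty)}$. This term can be absorbed as in the preceding proof. Hence the problem $v_t+\nu Av+B(y^*,v)=\mathbb P(u^*+f)$, $v(0)=y_0$, has a solution in $X$, which equals $y^*$ by the energy identity. Proposition 2.2(b) then gives $p^*\in X$.

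Fix a *weight*, that is, a function $0\le\mu\in C^1[0,T]$. For $\lambda\in\Lambda$ define the shifted Lagrangian

$$
\mathcal L(x,\lambda)=J(x)+(\lambda+\mu y,e(x)).
$$

By (2.2), its cubic term vanishes. Write $\omega(x)=u-\mu y/\alpha$. For $y\in X_2$ with $y(0)=y_0$, integrating $(\mu y,y_t)$ by parts and completing the square gives

$$
\mathcal L(x,\lambda)=\Psi(y,\lambda)+\frac\alpha2|\omega(x)|^2+(\lambda,y_t+\nu Ay-u-f)-(\mu y,f)-\frac{\mu(0)}2|y_0|_\Omega^2,\tag{3.1}
$$

where

$$
\Psi(y,\lambda)=J_1(y)+\frac{\mu(T)}2|y(T)|_\Omega^2+\int_Q\Big[\nu\mu|\nabla y|^2-\frac12\Big(\mu'+\frac{\mu^2}\alpha\Big)|y|^2\Big]+b_\lambda(y,y).
$$

The last three terms of (3.1) are affine in $x$. The function $\Psi(\cdot,\lambda)$ is defined on all of $W$, and its second variation is

$$
H[y,\lambda](v,v)=J_1''(y)(v,v)+\mu(T)|v(T)|_\Omega^2+\int_Q\Big[2\nu\mu|\nabla v|^2-\Big(\mu'+\frac{\mu^2}\alpha\Big)|v|^2\Big]+2b_\lambda(v,v).\tag{3.2}
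$$

For a symmetric form $H$ we abbreviate $H(v)=H(v,v)$.

**Definition 3.1.** A *confinement* with condition number $\chi\ge1$ consists of

- a weight $\mu$,
- a nonempty ball $K=\{y\in X:y(0)=y_0,\ |y|_X\le R\}$,
- a nonempty convex set $P$, bounded in $\Lambda$ and closed in $L^2(Q)$,
- an inner product norm $\|\cdot\|$ on $W$,

such that for some $c_0>0$

$$
c_0|v|^2\le\|v\|^2\le H[y,\lambda](v)\le\chi\|v\|^2\qquad\text{for all }y,v\in W,\ \lambda\in P.\tag{3.3}
$$

It *encloses* a stationary point $d^*$ if, for some $r_0>0$, we have $|y^*|_X\le R-r_0$ and $P$ contains the $\Lambda$-ball of radius $r_0$ around $\lambda^*:=p^*-\mu y^*$.

Condition (3.3) does not involve $R$. Throughout sections 3–5 a confinement is fixed, and $\mathcal C=K\times U_{\rm ad}$. The Taylor remainder

$$
\mathcal R_\lambda(y,\tilde y)=\Psi(y,\lambda)-\Psi(\tilde y,\lambda)-\Psi_y(\tilde y,\lambda)(y-\tilde y)
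$$

satisfies

$$
\tfrac12\|y-\tilde y\|^2\le\mathcal R_\lambda(y,\tilde y)\le\tfrac\chi2\|y-\tilde y\|^2\qquad(\lambda\in P).\tag{3.4}
$$

**Proposition 3.2.** *The function $\mathcal L$ has a saddle point $(\bar x,\bar\lambda)$ on $\mathcal C\times P$, and $\bar x$ is unique. For $x\in\mathcal C$,*

$$
\mathcal L(x,\bar\lambda)\ge\mathcal L(\bar x,\bar\lambda)+\mathcal R_{\bar\lambda}(y,\bar y)+\frac\alpha2|\omega(x-\bar x)|^2 .\tag{3.5}
$$

*If $d^*$ is enclosed, then $(x^*,\lambda^*)$ is such a saddle point, and $x^*$ is the unique global minimizer of (1.1).*

*Proof.* On the closed convex set $\mathcal C\subset X\times L^2(Q)$, the function $\mathcal L(\cdot,\lambda)$ is continuous, strictly convex and coercive. It is affine and continuous in $\lambda$, and $P$ is bounded, closed and convex in $L^2(Q)$. In reflexive spaces these properties imply the existence of a saddle point [4, Chapter VI, §2]. Expanding (3.1) at $\bar x$ and using $\mathcal L_x(\bar x,\bar\lambda)(x-\bar x)\ge0$ gives (3.5).

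Let $d^*$ be enclosed. Since $e(x^*)=0$, the function $\mathcal L(x^*,\cdot)$ is constant. By (OS),

$$
\mathcal L_x(x^*,\lambda^*)(x-x^*)=(\alpha u^*-p^*,u-u^*)\ge0
$$

for all $x\in X_2\times U_{\rm ad}$ with $y(0)=y_0$. Thus (3.5) holds at $(x^*,\lambda^*)$ for all these $x$. For feasible $x$ its left side is $J(x)$. ∎

## 4. The confined subproblem and the SQP-algorithm

Let $y^n\in X$, $\lambda^n\in P$, $p^n=\lambda^n+\mu y^n$, and write $\delta=y-y^n$. Up to an additive constant, the subproblem of [11] is

$$
\text{minimize }q_n(x)\quad\text{subject to}\quad r_n(x)=0,\quad y\in X_2,\quad y(0)=y_0,\quad u\in U_{\rm ad},\tag{QP}
$$

where

$$
\begin{aligned}
q_n(x)&=J_1(y^n)+J_1'(y^n)\delta+\tfrac12J_1''(y^n)(\delta,\delta)+b_{p^n}(\delta,\delta)+\tfrac\alpha2|u|^2,\\
r_n(x)&=e(x)-B(\delta,\delta).
\end{aligned}
$$

The map $r_n$ is affine, with linear part $(v,w)\mapsto\mathcal A(y^n)v-\mathbb Pw$. We call the solution of (QP), together with its multiplier, the *plain iterate* $d^+=(y^+,u^+,p^+)$.

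With $H_n=H[y^n,\lambda^n]$, define

$$
\ell_n(x,\lambda)=\mathcal L(x,\lambda)-\mathcal R_\lambda(y,y^n)+\tfrac12H_n(y-y^n).\tag{4.1}
$$

This makes sense for every $y^n\in W$. The *confined subproblem* is to find a saddle point of $\ell_n$ on $\mathcal C\times P$.

**Lemma 4.1.** *Let $y^n\in W$ and $\lambda^n\in P$.*

*(a) The confined subproblem has a solution, with unique $x$-component.*

*(b) If $y^n\in X$, then for $y\in X_2$ with $y(0)=y_0$,*

$$
\ell_n(x,\lambda)=q_n(x)+(\lambda+\mu y,r_n(x)).\tag{4.2}
$$

*The plain iterate exists and is unique, with $p^+\in X_2$ and $u^+=\Pi(p^+/\alpha)$.*

*(c) If moreover $|y^+|_X<R$ and $\lambda^+:=p^+-\mu y^+\in P$, then $(x^+,\lambda^+)$ is the only solution of the confined subproblem.*

*Proof.* (a) The function $\ell_n(\cdot,\lambda)$ is quadratic, with Hessian

$$
H_n(v)+\alpha|w-\mu v/\alpha|^2.\tag{4.3}
$$

It is affine in $\lambda$. It is also continuous in $\lambda$ on $P$, since $L^2$-convergence in $P$ implies weak-\* convergence of $D\lambda$ in $L^\infty$. The argument of Proposition 3.2 therefore applies.

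(b) The quadratic terms containing $\mu$ cancel in $\frac12H_n(\delta)-\mathcal R_\lambda(y,y^n)$. What remains replaces $J_1$ by its second order expansion and adds $b_{\lambda^n-\lambda}(\delta,\delta)$. On the other hand, $(\mu\delta,B(\delta,\delta))=0$ gives

$$
b_{p^n}(\delta,\delta)-(\lambda+\mu y,B(\delta,\delta))=b_{\lambda^n-\lambda}(\delta,\delta).
$$

This proves (4.2).

On the feasible set of (QP), $y$ is a continuous affine function of $u$ by Proposition 2.2(a). There $q_n=\ell_n(\cdot,\lambda^n)$, which is uniformly convex in $u$ by (3.3) and (4.3). Hence (QP) has a unique solution. Proposition 2.2(b) provides the multiplier through

$$
(p^+,\mathcal A(y^n)\varphi)=-J_1'(y^n)\varphi-J_1''(y^n)(y^+-y^n,\varphi)-2b_{p^n}(y^+-y^n,\varphi),\quad\varphi\in X_2^0.\tag{4.4}
$$

Optimality then reads $u^+=\Pi(p^+/\alpha)$.

(c) By (4.2), $\ell_n(x^+,\cdot)$ is constant. The derivative of the convex function $\ell_n(\cdot,\lambda^+)$ at $x^+$ in the direction $x-x^+$ is $(\alpha u^+-p^+,u-u^+)\ge0$. So $(x^+,\lambda^+)$ is a saddle point.

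Let $(x^+,\lambda)$ be another one. Since $|y^+|_X<R$, stationarity in $y$ gives $(\lambda-\lambda^+,\mathcal A(y^n)\varphi)=0$ for all $\varphi\in X_6^0$. Proposition 2.2(a) implies $\lambda=\lambda^+$. ∎

By (4.2), maximization over $P$ replaces the linearized state equation by a penalty term.

**Algorithm 4.2 (confined SQP).**

1. Choose any $y^0\in W$ and $\lambda^0\in P$. Set $s=\infty$.
2. For $n=0,1,\dots$:
   - (a) Compute a saddle point $(\hat x^n,\lambda^{n+1})$ of $\ell_n$ on $\mathcal C\times P$. Put $\delta^n=\hat y^n-y^n$.
   - (b) If $\chi<5/3$ or $\|\delta^n\|\le s/2$, take the *full step* $x^{n+1}=\hat x^n$ and set $s=\|\delta^n\|$. Otherwise take the *damped step* $x^{n+1}=x^n+\chi^{-1}(\hat x^n-x^n)$.
   - (c) Put $p^{n+1}=\lambda^{n+1}+\mu y^{n+1}$ and $d^{n+1}=(x^{n+1},p^{n+1})$.

The first step is full. Hence no initial control is needed, and $x^n\in\mathcal C$ for $n\ge1$.

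## 5. Convergence analysis

With $\bar x$ from Proposition 3.2, we measure errors by

$$
E(x)^2=\|y-\bar y\|^2+\alpha|\omega(x-\bar x)|^2,\qquad |d|_{\mathcal D}=|y|_X+|u|_\infty+|p|_X .
$$

Define

$$
\theta=\sqrt{\frac{\chi-1}{\chi+1}},\qquad m=1+\lceil\chi^2\ln(32\chi^4)\rceil,\qquad
\rho=\begin{cases}\theta/(1-\theta),&\chi<5/3,\\ 2^{-1/m},&\chi\ge5/3.\end{cases}
$$

Then $\rho<1$, and $\rho$ depends only on $\chi$.

**Theorem 5.1.** *Let Assumption 2.1 hold and fix a confinement. Start Algorithm 4.2 from any $(y^0,\lambda^0)\in W\times P$.*

*(i) For all $n\ge1$,*

$$
E(x^n)\le6\chi^2\rho^n\|y^0-\bar y\| .
$$

*(ii) Suppose that the confinement encloses a stationary point $d^*$. Then $\bar x=x^*$ is the unique global minimizer of (1.1). Let $N\ge2$ be an upper bound for*

$$
\nu^{-1},\ \alpha^{-1},\ c_0^{-1},\ r_0^{-1},\ R,\ |\mu|_\infty,\ \sup_{\lambda\in P}|\lambda|_\Lambda,\ L_F,\ \gamma_1,\ \gamma_2,\ G(y^*).
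$$

*There are $k=k(\Omega,T)$ and an index*

$$
n_0\le c(\Omega,T,\chi)\,\ln\big(N+\|y^0-y^*\|\big)
$$

*such that, for all $n\ge n_0$, the point $d^{n+1}$ is the plain SQP iterate from $d^n$ and*

$$
|d^{n+1}-d^*|_{\mathcal D}\le N^k|d^n-d^*|_{\mathcal D}^2\le\tfrac12|d^n-d^*|_{\mathcal D}.
$$

The proof rests on two lemmas. The first analyzes a confined step by means of the merit function

$$
\Phi(x)=\max_{\lambda\in P}\mathcal L(x,\lambda),\qquad\bar\Phi=\Phi(\bar x)=\mathcal L(\bar x,\bar\lambda).
$$

By (3.4) and (3.5),

$$
E(x)^2\le2(\Phi(x)-\bar\Phi)\qquad(x\in\mathcal C).\tag{5.1}
$$

**Lemma 5.2.** *Put $v=y^n-\bar y$, $\hat v=\hat y^n-\bar y$ and $\bar H=\int_0^1H[\bar y+sv,\bar\lambda]\,ds$. Then*

$$
E(\hat x^n)^2\le(H_n-\bar H)(v,\hat v)+b_{\bar\lambda-\lambda^{n+1}}(v,v),\tag{5.2}
$$

$$
E(\hat x^n)\le\frac\theta{1-\theta}\|v\|,\qquad\|\delta^n\|\le2\chi\|v\|,\tag{5.3}
$$

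$$
\Phi(\hat x^n)-\bar\Phi\le\chi^2\|\delta^n\|^2 .\tag{5.4}
$$

*If step $n$ is damped, then*

$$
\Phi(x^{n+1})-\bar\Phi\le(1-\chi^{-2})(\Phi(x^n)-\bar\Phi).\tag{5.5}
$$

*Proof.* Write $\hat x=\hat x^n$, $\delta=\hat v-v$, $\hat\omega=\omega(\hat x-\bar x)$, and $\phi_n=\ell_n(\hat x,\lambda^{n+1})$.

The point $\hat x$ minimizes the quadratic function $\ell_n(\cdot,\lambda^{n+1})$ over $\mathcal C$. Compare it with $\bar x$, using (4.3) and $\mathcal L(\bar x,\lambda^{n+1})\le\bar\Phi$. This gives

$$
\phi_n\le\bar\Phi-\mathcal R_{\lambda^{n+1}}(\bar y,y^n)+\tfrac12H_n(v)-\tfrac12H_n(\hat v)-\tfrac\alpha2|\hat\omega|^2.\tag{5.6}
$$

From $\phi_n\ge\ell_n(\hat x,\bar\lambda)$ and (3.5) we obtain

$$
\phi_n\ge\bar\Phi+\mathcal R_{\bar\lambda}(\hat y,\bar y)-\mathcal R_{\bar\lambda}(\hat y,y^n)+\tfrac12H_n(\delta)+\tfrac\alpha2|\hat\omega|^2 .
$$

The definitions give the identities

$$
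\begin{aligned}
\mathcal R_{\bar\lambda}(\hat y,\bar y)-\mathcal R_{\bar\lambda}(\hat y,y^n)&=\bar H(v,\hat v)-\mathcal R_{\bar\lambda}(\bar y,y^n),\\
\mathcal R_{\bar\lambda}(\bar y,y^n)-\mathcal R_{\lambda^{n+1}}(\bar y,y^n)&=b_{\bar\lambda-\lambda^{n+1}}(v,v),\\
\tfrac12\big(H_n(\delta)+H_n(\hat v)-H_n(v)\big)&=H_n(\hat v)-H_n(v,\hat v).
\end{aligned}
$$

Combining them with the two bounds on $\phi_n$ and with $H_n(\hat v)\ge\|\hat v\|^2$ proves (5.2).

By (3.3), the symmetric forms $H_n-\bar H$ and $2b_{\bar\lambda-\lambda^{n+1}}$ have norm at most $\chi-1$ with respect to $\|\cdot\|$. So $E=E(\hat x)$ satisfies

$$
E^2\le(\chi-1)\big(\|v\|E+\tfrac12\|v\|^2\big).
$$

This is equivalent to $E\le\theta(E+\|v\|)$. Since $(1-\theta)^{-1}\le\chi+1\le2\chi$, (5.3) follows.

Next, (3.4) and (4.1) give $\Phi(\hat x)\le\phi_n+\frac\chi2\|\delta\|^2$. Inequality (5.6) gives

$$
\phi_n-\bar\Phi\le-\tfrac12\|v\|^2+\chi\|v\|\|\delta\|\le\tfrac12\chi^2\|\delta\|^2 .
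$$

Together these prove (5.4).

For (5.5), let $\Phi_n(x)=\max_{\lambda\in P}[\mathcal L(x,\lambda)-\mathcal R_\lambda(y,y^n)]$. This function is convex by (3.1), and

$$
\Phi_n(x)+\tfrac12\|y-y^n\|^2\le\Phi(x)\le\Phi_n(x)+\tfrac\chi2\|y-y^n\|^2 .
$$

Moreover, $\hat x$ minimizes $\Phi_n(x)+\frac12H_n(y-y^n)$ over $\mathcal C$, with value $\phi_n$. For $x\in\mathcal C$ put $\tau=1/\chi$ and $x_\tau=x^n+\tau(x-x^n)\in\mathcal C$. Then

$$
\begin{aligned}
\max\{\Phi(x_\tau),\phi_n\}&\le\Phi_n(x_\tau)+\tfrac\tau2\|y-y^n\|^2\\
&\le(1-\tau)\Phi(x^n)+\tau\big[\Phi_n(x)+\tfrac12\|y-y^n\|^2\big].
\end{aligned}
$$

The choice $x=\hat x$ gives $\Phi(x^{n+1})\le(1-\tau)\Phi(x^n)+\tau\phi_n$. The choice $x=\bar x$ gives $\phi_n\le(1-\tau)\Phi(x^n)+\tau\bar\Phi$. These two inequalities yield (5.5). ∎

The second lemma shows that a good state produces a good plain iterate, even if the current adjoint state is poor. From now on, $C$ denotes numbers of the form $N^k$ with $k=k(\Omega,T)$.

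**Lemma 5.3.** *Let $d^*$ be enclosed, $y^n\in K$ and $\lambda^n\in P$. If $h=y^n-y^*$ satisfies $|h|_{C^1}\le1$, then*

$$
|d^+-d^*|_{\mathcal D}\le C\eta,\qquad\eta:=|h|_{C^1}\big(|h|_{C^1}+|D(p^n-p^*)|_\infty\big).
$$

*In particular, $|d^+-d^*|_{\mathcal D}\le C|h|_{C^1}$.*

*Proof.* We have $G(y^n)\le e^TG(y^*)$ and $|Dp^n|_\infty+|Dp^*|_\infty\le C$. Put $(v,w,g)=d^+-d^*$. Since $r_n(x^*)=-B(h,h)$,

$$
\mathcal A(y^n)v=\mathbb Pw+B(h,h),\qquad v(0)=0.\tag{5.7}
$$

Subtracting the adjoint equation in (OS) from (4.4) gives

$$
(g,\mathcal A(y^n)\varphi)=-J_1''(y^n)(v,\varphi)-2b_{p^n}(v,\varphi)+(\zeta,\varphi),\tag{5.8}
$$

where

$$
\zeta=F_y(y^*)-F_y(y^n)+F_{yy}(y^n)h-2D(p^n-p^*)h .
$$

Here $|\zeta|_6+|B(h,h)|_6\le C\eta$. The projection formulas imply $\alpha|w|^2\le(g,w)$, and $|w_i|\le|g_i|/\alpha$ pointwise for each component.

Differentiating (4.2) twice gives

$$
H_n(v)+\alpha|w-\mu v/\alpha|^2=J_1''(y^n)(v,v)+2b_{p^n}(v,v)+\alpha|w|^2+2(\mu v,\mathcal A(y^n)v-\mathbb Pw).
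$$

Insert (5.7), and (5.8) with $\varphi=v$. The result is

$$
c_0|v|^2+\alpha|w-\mu v/\alpha|^2\le(\zeta,v)+(2\mu v-g,B(h,h)).
$$

Hence $|w|^2\le C\eta(|v|+|g|)$.

Proposition 2.2, applied to (5.7) and (5.8), gives

$$
|v|_{X_s}\le C(|w|_s+\eta),\qquad|g|_{X_s}\le C(|v|_{X_s}+\eta),\qquad s\in\{2,6\}.\tag{5.9}
$$

With $s=2$ we obtain $|w|^2\le C\eta(|w|+\eta)$, and therefore $|w|+|g|_{X_2}\le C\eta$. By (2.1), $|w|_6\le|g|_6/\alpha\le C\eta$. Now (5.9) with $s=6$ gives $|v|_X+|g|_X\le C\eta$. Finally, $|w|_\infty\le|g|_\infty/\alpha\le C\eta$. ∎

*Proof of Theorem 5.1.* (i) If $\chi<5/3$, all steps are full, and the claim follows from (5.3).

Let $\chi\ge5/3$. Suppose that step $i$ is full, with $\|\delta^i\|=s$, and that the next $j$ steps are damped. By (5.1) and (5.3)–(5.5),

$$
E(x^{i+j+1})^2\le2\chi^2e^{-j/\chi^2}s^2,\qquad\|\delta^{i+j+1}\|^2\le8\chi^4e^{-j/\chi^2}s^2 .\tag{5.10}
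$$

For $j=m-1$ the second bound is at most $s^2/4$. Hence consecutive full steps are at most $m$ indices apart.

At least $n/m$ of the steps $0,\dots,n-1$ are therefore full. The last of them has length at most

$$
2^{1-n/m}\|\delta^0\|\le4\chi\rho^n\|y^0-\bar y\|.
$$

The first bound in (5.10) now proves (i), since $4\sqrt2<6$.

(ii) By Proposition 3.2 we may take $(\bar x,\bar\lambda)=(x^*,\lambda^*)$. Let $\varepsilon=N^{-k_1}$, where $k_1=k_1(\Omega,T)$ is large enough for the smallness requirements below. For $n\ge1$ we have $y^n\in K$, so (2.1) gives

$$
|y^n-y^*|_{C^1}\le C\|y^n-y^*\|^\vartheta .
$$

By (i), there is an index $1\le n_1\le c(\Omega,T,\chi)\ln(N+\|y^0-y^*\|)$ such that $|y^n-y^*|_{C^1}\le\varepsilon$ for all $n\ge n_1$.

*The additional constraints become inactive.* For $n\ge n_1$, Lemma 5.3 gives

$$
|d^+-d^*|_{\mathcal D}+|\lambda^+-\lambda^*|_\Lambda\le C\varepsilon<r_0 .
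$$

By Lemma 4.1(c), $(\hat x^n,\lambda^{n+1})=(x^+,\lambda^+)$. In particular, $|\lambda^n-\lambda^*|_\Lambda\le C\varepsilon$ for $n>n_1$.

*Damping stops.* For $n>n_1$, both forms on the right of (5.2) have norm at most $C\varepsilon\le1/30$. This follows from (3.2) and the Lipschitz continuity of $F_{yy}$. Thus $\|\hat v\|^2\le\frac1{30}(\|v\|\|\hat v\|+\|v\|^2)$, which implies

$$
\|\hat y^n-y^*\|\le\tfrac15\|y^n-y^*\| .
$$

If such a step $n$ is full, then

$$
\|\delta^{n+1}\|\le\tfrac65\|y^{n+1}-y^*\|\le\tfrac6{25}\|y^n-y^*\|\le\tfrac3{10}\|\delta^n\| ,
$$

so step $n+1$ is full as well. One of the steps $n_1+1,\dots,n_1+m$ is full, and hence all later steps are.

*Quadratic convergence.* Put $n_0=n_1+m+1$. For $n\ge n_0-1$ we have $d^{n+1}=d^+$. For $n\ge n_0$, Lemma 5.3 gives the quadratic estimate, because $\eta\le c|d^n-d^*|_{\mathcal D}^2$. The last inequality of the theorem follows from $|d^n-d^*|_{\mathcal D}\le C\varepsilon$. ∎

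**Remark 5.4.** In case (ii), an error of at most $\mathrm{tol}\le1/2$ in $|\cdot|_{\mathcal D}$ is reached after $n_0+\lceil\log_2\log_2(1/\mathrm{tol})\rceil$ steps. Overestimating $R$ costs only logarithmically many steps.

## 6. Existence of confinements

We first describe exactly which stationary points can be enclosed.

**Proposition 6.1.** *A stationary point is enclosed by some confinement if and only if there are a weight $\mu$ and $c>0$ such that*

$$
H[y,p^*-\mu y^*](v)\ge c|v|^2\qquad\text{for all }y,v\in W .
$$

*Proof.* Necessity is contained in (3.3). For sufficiency, take $R>\max\{|y^*|_X,|\lambda^*|_\Lambda\}$ and

$$
P=\{\lambda:|\lambda|_\Lambda\le R,\ H[y,\lambda](v)\ge\tfrac c2|v|^2\text{ for all }y,v\in W\}.
$$

This set is convex and $L^2$-closed, and it contains a $\Lambda$-ball around $\lambda^*$. Any two forms $H[y,\lambda]$ with $\lambda\in P$ differ by at most $(2L_F+4R)|v|^2$. They are therefore uniformly equivalent, and a small multiple of one of them serves as $\|\cdot\|^2$. ∎

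The next construction uses only bounds on the solution.

**Theorem 6.2.** *Let $F_{yy}\ge\gamma I$ with $\gamma\in\mathbb R$, let $S,\sigma>0$, and assume $T<T_*$ with $T_*$ from (1.2). Then every stationary point with*

$$
|Dy^*|_\infty<S,\qquad|Dp^*|_\infty<\sigma\tag{6.1}
$$

*is enclosed by a confinement whose weight $\mu$ and constants $c_0,\chi$ depend only on $\alpha,\gamma,L_F,S,\sigma,T$. In particular, Theorem 5.1 applies with a rate $\rho$ that, for given values of these numbers, is independent of $\nu$, $\Omega$ and $U_{\rm ad}$.*

*Proof.* Put $\kappa=(2\sigma-\gamma)_+$. By monotone convergence, there is $c_0>0$ with

$$
\int_0^\infty\frac{ds}{s^2/\alpha+2Ss+\kappa+c_0}>T .
$$

Hence the Riccati equation

$$
-\mu'=\mu^2/\alpha+2S\mu+\kappa+c_0,\qquad\mu(T)=0,
$$

has a nonnegative, decreasing solution on $[0,T]$. Take $R>\max\{|y^*|_X,\ |p^*|+\mu(0)|y^*|\}$ and

$$
P=\{\lambda\in\Lambda:|\lambda|\le R,\ |D\lambda(t)|_{L^\infty(\Omega)}\le\sigma+S\mu(t)\text{ for a.e. }t\},
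$$

$$
\|v\|^2=c_0|v|^2+\gamma_2|v(T)|_\Omega^2+\int_Q(\gamma_1+2\nu\mu)|\nabla v|^2 .
$$

For $\lambda\in P$, the zero order coefficient in (3.2) is the matrix

$$
F_{yy}+(2S\mu+\kappa+c_0)I-2D\lambda .
$$

Its eigenvalues lie between $c_0$ and $c_0+L_F+\kappa+2\sigma+4S\mu(0)$. Thus (3.3) holds with

$$
\chi=1+\big(L_F+\kappa+2\sigma+4S\mu(0)\big)/c_0 .
$$

By (6.1), $\lambda^*$ is an interior point of $P$ in $\Lambda$. ∎

The theorem allows nonconvex $F$, and it allows arbitrarily large adjoint strain on a correspondingly short horizon.

Consider a family of problems with $\nu\to0$ in which $\Omega,T,\alpha$, the cost parameters, $S$ and $\sigma$ are fixed, while $R$ and $1/r_0$ grow at most polynomially in $1/\nu$. Since $G(y^*)\le e^{ST}$, Theorem 5.1 gives $n_0=O(\ln(1/\nu))$ for bounded initial errors. Uniformity of $S$ and $\sigma$ is an assumption here, and boundary layers may violate it.

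We now return to the small residual assumption of [9, 11].

**Corollary 6.3.** *Let $F$ be convex in $y$, and let $|F_y(\cdot,0)|_6+|z_T|_{\Gamma_6}\le R$. There is $\varepsilon>0$, depending only on $\Omega,T,\nu,\alpha,\gamma_1,\gamma_2,L_F,R$, such that every stationary point with*

$$
|y^*|_X<R,\qquad|J_1'(y^*)|_{W^*}\le\varepsilon
$$

*is enclosed by a confinement whose $\mu$ and $P$ depend only on the same quantities. If $F$ is also quadratic in $y$, one can take $\chi=3/2$. Algorithm 4.2 then converges from every starting point with full steps and $\rho<0.81$.*

*Proof.* By (2.1), $|Dy^*|_\infty<S$ for some $S=S(\Omega,T,R)$. Proposition 2.2(b) bounds $|p^*|_X$ in terms of the listed quantities. Let $\varphi\in X_2^0$ solve $\mathcal A(y^*)\varphi=p^*$. Then

$$
|p^*|^2=-J_1'(y^*)\varphi\le c\,\varepsilon|p^*| .
$$

By (2.1), $|p^*|_\Lambda\le c\,\varepsilon^\vartheta$. For $\gamma=0$ we have $T_*\to\infty$ as $\sigma\to0$. Hence the construction of Theorem 6.2 applies when $\varepsilon$ is small.

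For quadratic $F$, choose instead $\mu(t)=\alpha Se^{-21St}$ and

$$
P=\{\lambda\in\Lambda:|\lambda|\le1+\alpha S\,c_XR,\ |D\lambda(t)|_{L^\infty(\Omega)}\le2S\mu(t)\text{ for a.e. }t\},
$$

where $c_X$ is the norm of the embedding $X\hookrightarrow L^2(Q)$. The form $H^0=H[y,0]$ is independent of $y$. Since $-\mu'-\mu^2/\alpha\ge20S\mu$, we have $H^0(v)\ge20S\int_Q\mu|v|^2$. Thus $|2b_\lambda(v,v)|\le\frac15H^0(v)$ on $P$, and (3.3) holds with $\|v\|^2=\frac45H^0(v)$ and $\chi=3/2$.

The point $\lambda^*$ is interior to $P$ as soon as $|p^*|_\Lambda<\min\{1,S\mu(T)\}$. Finally, $\rho=1/(\sqrt5-1)<0.81$. ∎

## 7. Two examples

The first example shows that $T_*$ cannot be enlarged uniformly in $\nu$. It uses the short-wave perturbations at a hyperbolic stagnation point that are familiar from hydrodynamic stability theory [6].

**Proposition 7.1.** *Let $\Omega$ be two-dimensional and $T>T_*$. For all sufficiently small $\nu$ there are smooth $y_0,f,j$ with the following property. Problem (1.1) with $F=\frac\gamma2|y|^2+j\cdot y$, $\gamma_1=\gamma_2=0$ and sufficiently wide bounds has a stationary point that satisfies (6.1) and is not a local minimizer.*

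*Proof.* Since $T_*$ is finite, $2\sigma>\gamma$. Choose $0<S'<S$ and $0<\sigma''<\sigma'<\sigma$ such that the critical time for $(S',\sigma'')$ is still less than $T$. Put $\kappa=2\sigma''-\gamma>0$, and solve

$$
\phi'=S'\phi+\psi/\alpha,\qquad\psi'=-S'\psi-\kappa\phi,\qquad\phi(T)=1,\quad\psi(T)=0 .
$$

The quotient $\mu=\psi/\phi$ satisfies $-\mu'=\mu^2/\alpha+2S'\mu+\kappa$. It blows up at some $t_0\in(0,T)$, so $\phi(t_0)=0$. Redefine $\phi=0$ on $[0,t_0]$. On $(t_0,T)$ we have $(\phi\psi)'=\alpha(\phi'-S'\phi)^2-\kappa\phi^2$, and this expression integrates to zero. Since $\sigma'>\sigma''$, there is a smooth $\beta:[0,T]\to[0,1]$ with $\beta(T)=0$ and

$$
I:=\int_0^T\big[\alpha(\phi'-S'\phi)^2+(\gamma-2\sigma'\beta)\phi^2\big]\,dt<0 .
$$

Assume $0\in\Omega$ and write $\nabla^\perp=(\partial_2,-\partial_1)$. Let $g:\mathbb R\to[0,1]$ be smooth, with $g=1$ on $(-\infty,-2]$ and $g=0$ on $[-1,\infty)$. For small $\varepsilon$, the field

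$$
Z=\nabla^\perp\big(\xi_1\xi_2\,g(\varepsilon\ln|\xi|)\big)
$$

has compact support in $\Omega$, equals $(\xi_1,-\xi_2)$ near $0$, and satisfies $|DZ|_\infty\le1+O(\varepsilon)$. Set

$$
y^*=y_0=-S'Z,\qquad p^*=\sigma'\beta Z,\qquad u^*=p^*/\alpha,
$$

$$
f=-\nu\Delta y^*+(y^*\cdot\nabla)y^*-u^*,\qquad j=p^*_t+\nu\Delta p^*+2(Dp^*)y^*-\gamma y^* .
$$

For small fixed $\varepsilon$ and wide bounds, this is a stationary point with inactive constraints that satisfies (6.1).

Near $0$, the coordinates $\eta=(e^{S't}\xi_1,e^{-S't}\xi_2)$ are constant along the flow of $y^*$. Choose $0\ne\zeta\in C_c^\infty(\mathbb R^2)$ with support so small that $\zeta(\eta)$ is supported where $Z$ is linear, for all $t\le T$. For large $l$ define

$$
U=\nabla^\perp\big(l^{-1}e^{S't}\zeta(\eta)\sin l\eta_2\big),\qquad v=\phi U,\qquad w=v_t-\nu\Delta v+(y^*\cdot\nabla)v+(v\cdot\nabla)y^* .
$$

Then $U_1=\zeta\cos l\eta_2+O(1/l)$ has material derivative zero. The component $U_2$ is $O(1/l)$ and has material derivative $2S'U_2$. Hence

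$$
w=(\phi'-S'\phi)(U_1,0)+O(1/l+\nu l^2).
$$

By Proposition 2.2 and the implicit function theorem, the state depends smoothly on the control near $u^*$. In the bounded direction $w$, the reduced cost has first derivative zero and second derivative

$$
\gamma|v|^2+2b_{p^*}(v,v)+\alpha|w|^2 .
$$

Letting first $\nu\to0$ and then $l\to\infty$, this tends to $\frac I2\int\zeta^2<0$. ∎

The second example shows that the unmodified Newton iteration cannot satisfy Theorem 5.1(ii), since every stationary point is one of its fixed points.

**Proposition 7.2.** *On the two-dimensional torus there is a tracking problem whose global minimizer has $J_1'(y^*)=0$, so that Corollary 6.3 applies, and which has another stationary point that is a strict local minimizer.*

*Proof.* Let $T=2\pi$, $f=0$, $z=(Me^{-\nu t}\sin\xi_2,0)$, $y_0=z(0)$ and $J_1(y)=\frac12|y-z|^2$. Take $u_a=0$ and $u_b=(0,\tau^{-1}\mathbf 1_{(0,\tau)}(t))$. Then $d^*=(z,0,0)$ is stationary and has cost zero.

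A control $(0,\phi''(t))$ with $\phi(0)=\phi'(0)=0$ produces the state $\big(Me^{-\nu t}\sin(\xi_2-\phi),\phi'\big)$. Its state cost is

$$
J_1=2\pi^2\int_0^T\big[M^2e^{-2\nu s}(1-\cos\phi)+\phi'^2\big]\,ds .\tag{7.1}
$$

Consider $\tilde u=u_b$, with corresponding $\phi$, state $\tilde y$ and adjoint state $\tilde p$. By uniqueness, $\tilde p$ is independent of $\xi_1$. Since it is solenoidal, $\tilde p_2$ depends only on $t$. Differentiating (7.1) with respect to the control gives

$$
\tilde p_2(t)=-\frac{M^2}2\int_t^T(s-t)e^{-2\nu s}\sin\phi(s)\,ds-\phi(T)+\phi(t).
$$

As $\tau,\nu\to0$, the integral tends to $\int_0^{2\pi}s\sin s\,ds=-2\pi$, uniformly for $t\in(0,\tau)$. Fix small $\tau$ and $\nu$, and then $M$ so large that $\tilde p_2\ge\alpha/\tau+1$ on $(0,\tau)$. Then $\tilde u=\Pi(\tilde p/\alpha)$. So $(\tilde y,\tilde u,\tilde p)$ is stationary, and its cost is positive.

For feasible $x=\tilde x+(v,w)$, expansion of the Lagrangian gives

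$$
J(x)-J(\tilde x)=(\alpha\tilde u-\tilde p,w)+\tfrac\alpha2|w|^2+\tfrac12|v|^2+b_{\tilde p}(v,v)\ge|w|_1-c|v|^2 .
$$

The energy identity and Ladyzhenskaya's inequality [16] give $|v|\le c|w|_{4/3}$. Since $w$ is uniformly bounded, $|v|^2\le c|w|_1^{3/2}$. Thus $J(x)>J(\tilde x)$ for all sufficiently small $w\ne0$. ∎

**Remark 7.3.** From step $n_0$ on, the subproblems of Algorithm 4.2 reduce to (QP), to which the primal-dual active set method [8, 11] applies. The efficient solution of the preceding convex subproblems is not analyzed here.
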